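# WHICH PAIRS OF CURVES ARE AN UPPER ORTHANT TAIL VALUE-AT-RISK?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper orthant tail value-at-risk (TVaR) of two non-negative risks consists of two curves, one for each coordinate that is held fixed. Taking these curves on the whole half-line, we determine which integrable pairs occur at a given level $\alpha$. They are the mean profiles of random staircases with at most $1/(1-\alpha)$ steps on average. The attainable pairs therefore form a convex set, for which we give a complete system of inequalities. Each attainable pair comes from a canonical vector which is countermonotone conditionally on being non-zero. A law with continuous marginals and finite product moment is determined by its curves at one level if and only if it is countermonotone. Convexity persists when integrable marginal tails are prescribed. It can fail when the whole marginals are prescribed, and it can fail in dimension three.

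## 1. Introduction

Solvency capital is commonly set through the value-at-risk (VaR) or the tail value-at-risk (TVaR). For a loss $X$ with cumulative distribution function (cdf) $F_X$ and a level $\alpha\in(0,1)$, these are

$$\mathrm{VaR}_\alpha(X)=\inf\{x:F_X(x)\ge\alpha\},\qquad \mathrm{TVaR}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_u(X)\,\mathrm du.$$

For risks that cannot be aggregated, Embrechts and Puccetti [7] replaced the quantile by a level set of the joint cdf or of the joint survival function (sf). Cossette *et al.* [4] parametrized these lower and upper orthant VaR by one coordinate, and in [5] they averaged over the level to obtain the orthant TVaR. Mailhot and Mesfioui [15] based capital allocations on it, and Beck and Mailhot [3] studied its empirical estimator. Bairakdar *et al.* [2] extended the construction to a range of levels and examined its invariance, ordering and robustness.

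In dimension two, the orthant VaR is the same curve whichever coordinate is fixed. The orthant TVaR splits into two curves, and the lower orthant allocations computed in [3] show that the choice between them can matter considerably. This leads to a question which, to our knowledge, has not been considered: *how are the two curves tied to each other, and which pairs of curves can come from one random vector at one level?*

We answer it for the upper orthant TVaR of a non-negative vector $\mathbf X=(X_1,X_2)$, with both curves taken on $[0,\infty)$. A finite list of scenarios $(x_k,y_k)$ has two worst-case curves, $x\mapsto\max\{y_k:x_k>x\}$ and $y\mapsto\max\{x_k:y_k>y\}$. We prove that the integrable TVaR pairs at level $\alpha$ are exactly the integrable expected worst-case curves of random lists with at most $1/(1-\alpha)$ scenarios on average. They thus form a convex set, although TVaR is not affine in the law. Among the laws with given curves, exactly one minimizes $\mathbb P(\mathbf X\ne\mathbf 0)$, and it is countermonotone on that event.

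The closest earlier results lie outside risk theory. The two curves are the marginals of a function with values in $[0,1]$. They therefore obey the inequalities of Lorentz [12] and Kellerer [9], whose discrete form is the Gale–Ryser theorem [8, 16]. We show that these inequalities describe the closure of the union over all levels, and we find the constraints that hold at each level. For countermonotone vectors, the problem leads to the fixed point equations of spatially coupled codes, studied by Kudekar *et al.* [10] and El-Khatib *et al.* [6]; see Remark 3.8. Our main argument combines linear programming duality with two known devices, the optimality conditions of scalar quantization [11] and the exchange of path tails used for Monge costs [1].

Section 2 fixes the notation and represents the TVaR by a random staircase. Section 3 proves the converse and draws its consequences. Section 4 gives a sharp moment inequality and examples showing the limits of the results. Section 5 concludes.

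## 2. Notation and preliminaries

Random vectors take values in $\mathbb R_+^2$, where $\mathbb R_+=[0,\infty)$. We fix $\alpha\in(0,1)$ and put

$$N=\frac1{1-\alpha}.$$

**Definition 2.1.** Let $\mathbf X$ have joint sf $\bar F$, and let $\overline{\mathrm{VaR}}_{u,x}(\mathbf X)=\inf\{y\in\mathbb R_+:\bar F(x,y)\le1-u\}$. The *upper orthant TVaR curves* of $\mathbf X$ are the pair $T_\alpha(\mathbf X)=(f,g)$, where

$$f(x)=\overline{\mathrm{TVaR}}_{\alpha,x}(\mathbf X)=\frac1{1-\alpha}\int_\alpha^1\overline{\mathrm{VaR}}_{u,x}(\mathbf X)\,\mathrm du,\qquad x\ge0,$$

and $g(y)$ is obtained by exchanging the two coordinates.

**Remark 2.2.** In [3, 5], the curves are drawn up to the marginal VaR. The formula is meaningful on all of $\mathbb R_+$, and we always use this full domain. Theorem 3.1 prescribes the marginal $\alpha$-quantiles, so by restriction it also describes the curves drawn up to these quantiles. Sections 3.2 and 3.3 concern the full curves.

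It is convenient to absorb the level into the total mass. For a finite measure $\mu$ on $\mathbb R_+^2$, with mass $|\mu|$, and for $(x,y)\in\mathbb R^2$, let

$$S_\mu(x,y)=\mu\big((x,\infty)\times(y,\infty)\big),\qquad \phi_\mu=\min(S_\mu,1).$$

For $x,y\ge0$, define

$$f_\mu(x)=\int_0^\infty\phi_\mu(x,y)\,\mathrm dy,\qquad g_\mu(y)=\int_0^\infty\phi_\mu(x,y)\,\mathrm dx,$$

$$r_\mu(x)=\phi_\mu(x,-1),\qquad s_\mu(y)=\phi_\mu(-1,y),$$

and $T(\mu)=(f_\mu,g_\mu)$. These four functions are non-increasing and right-continuous. Unspecified integrals are over $\mathbb R_+$ or $\mathbb R_+^2$.

When $\mu=N\mathbb P_{\mathbf X}$, we call $r_\mu$ and $s_\mu$ the *marginal tails* of $\mathbf X$. Giving them amounts to giving $\mathrm{VaR}_u(X_i)$ for all $u>\alpha$.

**Proposition 2.3.**

(i) *$T_\alpha(\mathbf X)=T(N\mathbb P_{\mathbf X})$.*

(ii) *$\int f_\mu=\int g_\mu$, and this number is finite if and only if $\int xy\,\mathrm d\mu<\infty$. Moreover,*

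$$\int_0^xf_\mu\le xy+\int_y^\infty g_\mu,\qquad x,y\ge0.\tag{2.1}$$

(iii) *There is a finite measure $\nu_\mu$ such that $\phi_\mu=S_\mu-S_{\nu_\mu}$.*

*Proof.* For $y\ge0$, we have $\overline{\mathrm{VaR}}_{u,x}(\mathbf X)>y$ if and only if $1-u<\bar F(x,y)$, so (i) follows from Fubini's theorem. Part (ii) follows from Fubini's theorem, from $\phi_\mu\le S_\mu\le\max(1,|\mu|)\phi_\mu$, and from $\phi_\mu\le1$.

For (iii), consider the values of $S_\mu$ at the corners of a rectangle. They satisfy $S_{NE}\le\min(S_{NW},S_{SE})$ and $S_{SW}+S_{NE}\ge S_{NW}+S_{SE}$. Given the first inequality, the second is preserved by non-decreasing convex maps. Thus $(S_\mu-1)^+$ is 2-increasing. It is also bounded and right-continuous, and it vanishes as either coordinate tends to $+\infty$. Hence it is the sf of a finite measure. □

Mass at the origin changes none of $f_\mu,g_\mu,r_\mu,s_\mu$. So whenever $|\mu|\le N$, these are the curves and marginal tails of a vector with law

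$$\frac1N\big(\mu+(N-|\mu|)\delta_{\mathbf 0}\big).\tag{2.2}$$

A measure $\mu$ is *adapted* to $\boldsymbol q=(q_1,q_2)\in\mathbb R_+^2$ if

$$\mu\{\boldsymbol z:z_i>q_i\}\le1\le\mu\{\boldsymbol z:z_i\ge q_i\},\qquad i=1,2.$$

For $\mu=N\mathbb P_{\mathbf X}$, this says that $q_i$ is an $\alpha$-quantile of $X_i$.

We write $\boldsymbol z<\boldsymbol z'$ for strict inequality in both coordinates. A measure is *countermonotone* if its support contains no pair $\boldsymbol z<\boldsymbol z'$.

### 2.1. Staircases

**Definition 2.4.** A *staircase* with $K\ge0$ steps is a sequence $\sigma$ of points $\sigma_k=(x_k,y_k)\in\mathbb R_+^2$ with $x_1<\dots<x_K$ and $y_1>\dots>y_K$. Its *inner corners* are $(x_k,y_{k+1})$, $1\le k<K$. If the inequalities need not be strict, we speak of a *weak staircase*.

We identify $\sigma$ with its counting measure and set $x_0=y_{K+1}=0$. Thus $|\sigma|=K$ and, with $\max\emptyset=0$,

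$$f_\sigma(x)=\max\{y_k:x_k>x\},\qquad g_\sigma(y)=\max\{x_k:y_k>y\}.$$

A weak staircase is adapted to $\boldsymbol q$ exactly when $K\ge1$, $x_{K-1}\le q_1\le x_K$ and $y_2\le q_2\le y_1$.

Let $R(x,y)$ denote the indicator of $[0,x)\times[0,y)$. The points of a weak staircase that lie in an upper orthant are consecutive. Therefore, on $\mathbb R_+^2$,

$$\phi_\sigma=\sum_{k=1}^KR(x_k,y_k)-\sum_{k=1}^{K-1}R(x_k,y_{k+1}).\tag{2.3}$$

Deleting repeated and dominated points turns any finite list into a staircase with the same $\phi$. This operation preserves adaptedness.

**Proposition 2.5.** *For every finite measure $\mu$ on $\mathbb R_+^2$, there is a random staircase $\Sigma$ such that $\mathbb E\Sigma\le\mu$ as measures and $\mathbb E\phi_\Sigma=\phi_\mu$ on $\mathbb R^2$. If $\mu$ is adapted to $\boldsymbol q$, then so is $\Sigma$, with probability one (wp1).*

*Proof.* Suppose first that $\mu$ is supported by a grid $\{u_1<\dots<u_m\}\times\{v_1<\dots<v_m\}$. Let $u_{m+1}=v_{m+1}=\infty$ and

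$$p_{ij}=\min\big\{1,\mu\big([u_i,\infty)\times[v_j,\infty)\big)\big\},\qquad1\le i,j\le m+1.$$

Put $p_{ij}=1$ if $i=0$ or $j=0$.

On the lattice $\{0,\dots,m\}^2$, send the amount $p_{ij}-p_{i,j+1}$ eastward into $(i,j)$, and the amount $p_{ij}-p_{i+1,j}$ southward out of $(i,j)$. Use the same formulas on the edges crossing the boundary. These amounts are non-negative and balance at each vertex. They form a unit flow, which enters at $(0,m)$ from the north and leaves $(m,0)$ to the east.

At each vertex, let as much of the flow as possible go straight on. This defines a random path which uses each edge with probability equal to its flow. The path turns from east to south only at vertices with $i,j\ge1$. It does so with probability

$$(p_{ij}-p_{i,j+1}-p_{i+1,j}+p_{i+1,j+1})^+\le\mu\{(u_i,v_j)\},$$

by Proposition 2.3(iii). Let $\Sigma$ consist of the points $(u_i,v_j)$ where such a turn occurs. Then $\Sigma$ meets $[u_i,\infty)\times[v_j,\infty)$ if and only if the path enters column $i$ at height at least $j$. This has probability $\sum_{l=j}^m(p_{il}-p_{i,l+1})=p_{ij}$, as required.

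In general, take finitely supported $\mu_n\to\mu$ weakly, with staircases $\Sigma_n$. Their expected masses are bounded, so a subsequence converges in law to a finite point process $\Pi$ on the compact space $[0,\infty]^2$. Fatou's lemma gives $\mathbb E\Pi\le\mu$, so $\Pi$ lives on $\mathbb R_+^2$. If $x$ and $y$ are not atoms of the marginals of $\mu$, then $\Pi$ wp1 avoids the boundary of the orthant at $(x,y)$. Hence

$$\mathbb E\phi_\Pi(x,y)=\lim\phi_{\mu_n}(x,y)=\phi_\mu(x,y).$$

Right-continuity extends this to $\mathbb R^2$. Take for $\Sigma$ the maximal points of $\Pi$.

Finally, let $\mu$ be adapted and $H=\{z_1>q_1\}$. Then $\mathbb E\Sigma(H)\le\mu(H)=\mathbb P(\Sigma(H)\ge1)$, so $\Sigma(H)\le1$ wp1. Also $\phi_\mu(x,-1)=1$ for all $x<q_1$, so the finite set $\Sigma$ wp1 meets $\{z_1\ge q_1\}$. The second coordinate is treated in the same way. □

## 3. Characterization of the upper orthant TVaR

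The converse of Proposition 2.5 is false for $\phi$ itself. For example, if $\sigma=\{(1,2),(2,1)\}$, then $\frac12\phi_\sigma$ is not of the form $\phi_\mu$, since $\mu$ would need mass $-\frac12$ at $(1,1)$. We show that the converse is nevertheless true for the curves.

### 3.1. Prescribed marginal tails

**Theorem 3.1.** *Let $\boldsymbol q\in\mathbb R_+^2$, and let $f,g,r,s$ be functions on $\mathbb R_+$, with $r$ and $s$ integrable. The following are equivalent.*

(i) *There is a vector $\mathbf X$ with $\alpha$-quantiles $q_1,q_2$, marginal tails $r,s$, and $T_\alpha(\mathbf X)=(f,g)$.*

(ii) *There is a random staircase $\Sigma$, adapted to $\boldsymbol q$, such that $\mathbb E|\Sigma|\le N$ and $(f,g,r,s)=\mathbb E(f_\Sigma,g_\Sigma,r_\Sigma,s_\Sigma)$.*

*In particular, the pairs $T_\alpha(\mathbf X)$ of the vectors with given integrable marginal tails form a convex set.*

The proof rests on a finite lemma, which we need in two versions. Let $\Gamma=\Gamma_1\times\Gamma_2\subset\mathbb R_+^2$ be a finite grid containing the origin.

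- In the *adapted case*, $\boldsymbol q\in\Gamma$, the class $\mathcal S$ consists of the staircases in $\Gamma$ adapted to $\boldsymbol q$, and $D(\mu)=(f_\mu,g_\mu,r_\mu,s_\mu)$.
- In the *free case*, $\mathcal S$ consists of all staircases in $\Gamma$, and $D(\mu)=T(\mu)$. We then set $q_1=q_2=\infty$.

Call a probability $\pi$ on $\mathcal S$ *optimal* if it minimizes $\sum\pi_\sigma|\sigma|$ among the probabilities with the same value of $\sum\pi_\sigma D(\sigma)$.

**Lemma 3.2.** *Let $\pi$ be optimal and $\mu=\sum\pi_\sigma\sigma$. Then $D(\mu)=\sum\pi_\sigma D(\sigma)$. In the free case, $\mu$ is countermonotone.*

*Proof.* *Step 1: duality.* The components of $D(\sigma)$ are step functions on the grid, so $\pi$ solves a finite linear program. By duality, there are step functions $a,b$ and functions $c,d$ such that every $\sigma$ with $\pi_\sigma>0$ maximizes over $\mathcal S$ the quantity

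$$W(\sigma)=\iint\big(a(x)+b(y)\big)\phi_\sigma(x,y)\,\mathrm dx\,\mathrm dy+c(x_K)+d(y_1)-K.$$

In the free case, $c=d=0$. Deleting redundant points increases $W$, so a maximizer can also be compared with weak staircases in $\Gamma$, adapted ones in the adapted case. In the free case, a maximizer has no point on the axes.

The *weight* of a rectangle is the integral of $a(x)+b(y)$ over it. All rectangles below are non-degenerate and have their vertices in $\Gamma$.

*Step 2: signs of rectangles.* We claim the following.

**(P)** A rectangle whose upper right vertex is an inner corner of a maximizer has positive weight.

**(N)** A rectangle whose lower left vertex is a point of a maximizer, and whose upper right vertex is at most $\boldsymbol q$, has negative weight.

Fix a maximizer $\sigma$. Write $a[x,x']$ for the mean of $a$ over $[x,x']$, and similarly for $b$. Put $a_k=a[x_{k-1},x_k]$ and $b_k=b[y_{k+1},y_k]$ whenever the interval is non-degenerate. Let $x_{K+1}=\infty$. Let $L=K$ in the free case and $L=K-1$ in the adapted case. We use three modifications of $\sigma$. In the adapted case, each preserves adaptedness and the terms in $c$ and $d$.

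First, for $k\le L$, move $x_k$ to a grid value $x$ between $x_{k-1}$ and $\min(x_{k+1},q_1)$. This removes or adds a rectangle with vertical side $[y_{k+1},y_k]$. Hence

$$a[x,x_k]\ge-b_k\ \text{ if }x<x_k,\qquad a[x_k,x]\le-b_k\ \text{ if }x>x_k.\tag{3.1}$$

Second, for $k<K$, replace $\sigma_k$ and $\sigma_{k+1}$ by $(x_{k+1},y_k)$. This adds a rectangle and saves one step, so

$$a_{k+1}+b_k<0.\tag{3.2}$$

Third, if $\sigma_k<\boldsymbol q$, delete $\sigma_k$. In the adapted case, such a $k$ satisfies $1<k<K$. This removes a rectangle and saves one step, so

$$a_k+b_k>0.\tag{3.3}$$

By (3.1) with $x=x_{k-1}$ and by (3.2), we have $b_{k-1}<-a_k\le b_k$ for $2\le k\le L$.

It follows that, for $k\le L$, (3.1) holds for *every* grid value $x\le q_1$. To see this, cut the interval between $x$ and $x_k$ at the points $x_j$. If $x<x_k$, each piece ends at some $x_j$ with $j\le k$, and the mean of $a$ over it is at least $-b_j\ge-b_k$. If $x>x_k$, each piece starts at some $x_j<q_1$, so that $k\le j\le L$, and the mean is at most $-b_j\le-b_k$.

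By symmetry, for every grid value $y\le q_2$,

$$b[y,y_k]\ge-a_k\ \text{ if }y<y_k,\qquad b[y_k,y]\le-a_k\ \text{ if }y>y_k.$$

Here $k\ge1$ in the free case and $k\ge2$ in the adapted case. For a rectangle as in (P), we obtain from (3.2) that

$$a[x,x_k]+b[y,y_{k+1}]\ge-b_k-a_{k+1}>0.$$

For a rectangle as in (N), we obtain from (3.3) that

$$a[x_k,x]+b[y_k,y]\le-b_k-a_k<0.$$

This proves both claims. Since inner corners are at most $\boldsymbol q$, they have the following consequence.

**(C)** There is no pair $\boldsymbol z<\boldsymbol z'$ in which $\boldsymbol z$ is a point of a maximizer and $\boldsymbol z'$ is an inner corner of a maximizer.

*Step 3: exchange at inner corners.* Let $\sigma,\sigma'$ be maximizers and $x,y\ge0$. We show that

$$S_\sigma(x,y)\ge2\quad\Longrightarrow\quad S_{\sigma'}(x,y)\ge1.\tag{3.4}$$

Suppose not. Choose $k<K$ with $x_k>x$ and $y_{k+1}>y$. Let $l\in\{0,\dots,K'\}$ be the number of points of $\sigma'$ with first coordinate at most $x$. Then $x'_l\le x<x_k$ and $y'_{l+1}\le y<y_{k+1}$. Define

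$$\tau=(\sigma_1,\dots,\sigma_k,\sigma'_{l+1},\dots,\sigma'_{K'}),\qquad\tau'=(\sigma'_1,\dots,\sigma'_l,\sigma_{k+1},\dots,\sigma_K).$$

By (C), we have $x'_{l+1}\ge x_k$ if $l<K'$, and $y'_l\ge y_{k+1}$ if $l\ge1$. Thus $\tau$ and $\tau'$ are weak staircases.

In the adapted case, $x'_l<q_1$ and $y'_{l+1}<q_2$ force $1\le l<K'$. The two last points are then exchanged, while the first points stay in place. So $\tau$ and $\tau'$ are adapted, and the sum of the terms in $c$ and $d$ is unchanged.

The total number of steps is also unchanged, and (2.3) gives

$$\phi_\tau+\phi_{\tau'}=\phi_\sigma+\phi_{\sigma'}+\mathbb 1_{[x'_l,x_k)\times[y'_{l+1},y_{k+1})}$$

on $\mathbb R_+^2$. By (P), $W(\tau)+W(\tau')>W(\sigma)+W(\sigma')$, a contradiction.

By (3.4), at each point of $\mathbb R_+^2$ the integers $S_\sigma$ with $\pi_\sigma>0$ are either all at most one or all at least one. In both situations,

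$$\phi_\mu=\min\Big(\sum\pi_\sigma S_\sigma,1\Big)=\sum\pi_\sigma\phi_\sigma.$$

In the adapted case, the same alternative holds at $(x,-1)$ and $(-1,y)$ by adaptedness. This proves the first assertion.

*Step 4: exchange at points.* In the free case, suppose that two maximizers have points $\sigma_k<\sigma'_l$. Define

$$\tau=\big(\sigma_1,\dots,\sigma_{k-1},(x'_l,y_k),\sigma'_{l+1},\dots,\sigma'_{K'}\big),$$

$$\tau'=\big(\sigma'_1,\dots,\sigma'_{l-1},(x_k,y'_l),\sigma_{k+1},\dots,\sigma_K\big).$$

By (C), $y'_{l+1}\le y_k$ and $x'_{l-1}\le x_k$, so these are weak staircases. Together they have the same inner corners and the same number of steps as $\sigma$ and $\sigma'$. By (2.3),

$$\phi_\tau+\phi_{\tau'}=\phi_\sigma+\phi_{\sigma'}-\mathbb 1_{[x_k,x'_l)\times[y_k,y'_l)}.$$

By (N), this again contradicts maximality. Hence $\mu$ is countermonotone. □

*Proof of Theorem 3.1.* Proposition 2.5, applied to $N\mathbb P_{\mathbf X}$, shows that (i) implies (ii).

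Assume (ii). Take independent copies $\Sigma_1,\Sigma_2,\dots$ of $\Sigma$, and let $(f_n,g_n,r_n,s_n)$ be the average of the first $n$ quadruples $D(\Sigma_i)$. By the strong law and monotonicity, we can fix a realization along which:

- the average number of steps tends to $\mathbb E|\Sigma|$;
- the four functions converge to $f,g,r,s$ outside a countable set;
- $\int r_n\to\int r$ and $\int s_n\to\int s$.

By Scheffé's lemma, $r_n\to r$ and $s_n\to s$ in $L^1$.

Replace the empirical law of $\Sigma_1,\dots,\Sigma_n$ by an optimal probability with the same mean of $D$, on a grid containing these staircases. Lemma 3.2 gives adapted measures $\mu_n$ with

$$D(\mu_n)=(f_n,g_n,r_n,s_n),\qquad\limsup|\mu_n|\le N.$$

They are tight, since $\mu_n\{z_1>x\}=r_n(x)$ for $x\ge q_1$, and likewise in the second coordinate. Let $\mu$ be the weak limit of a subsequence. Then $|\mu|\le N$, and $\mu$ is adapted by the portmanteau theorem.

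For $x$ and $y$ outside a countable set, $\phi_{\mu_n}(x,y)\to\phi_\mu(x,y)$. Moreover, $\phi_{\mu_n}(x,y)\le\min(r_n(x),s_n(y))$ on $\mathbb R_+^2$. The generalized dominated convergence theorem gives $D(\mu)=(f,g,r,s)$ outside a countable set, and hence everywhere by right-continuity. The law (2.2) satisfies (i).

For the last assertion, the point given by $q_1=\inf\{x\ge0:r(x)<1\}$ and $q_2=\inf\{y\ge0:s(y)<1\}$ is a pair of $\alpha$-quantiles for every vector with marginal tails $r,s$. Condition (ii) is preserved by mixing the laws of two random staircases. □

### 3.2. Free marginals and the countermonotone representative

Let $\mathcal B=L^1(\mathbb R_+)\times L^1(\mathbb R_+)$, with $\|(f,g)\|=\|f\|_1+\|g\|_1$. By Proposition 2.3, $T_\alpha(\mathbf X)\in\mathcal B$ if and only if $\mathbb E[X_1X_2]<\infty$. For $(f,g)\in\mathcal B$, define

$$M(f,g)=\inf\{|\mu|:T(\mu)=(f,g)\}\in[0,\infty].$$

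**Theorem 3.3.** *Let $(f,g)\in\mathcal B$.*

(i) *The pair $(f,g)$ equals $T_\alpha(\mathbf X)$ for some $\mathbf X$ if and only if $M(f,g)\le1/(1-\alpha)$.*

(ii) *The function $M$ is convex and lower semicontinuous on $\mathcal B$, and*

$$M(f,g)=\inf\big\{\mathbb E|\Sigma|:\Sigma\text{ a random staircase with }\mathbb ET(\Sigma)=(f,g)\big\}.\tag{3.5}$$

(iii) *If $M(f,g)<\infty$, exactly one measure $\mu^*$ satisfies $T(\mu^*)=(f,g)$ and $|\mu^*|=M(f,g)$. It is countermonotone and carried by $(0,\infty)^2$. Moreover, (3.5) is attained by a random staircase with at most $\lceil M(f,g)\rceil$ steps wp1.*

By (2.2), every $\mathbf X$ with $\mathbb E[X_1X_2]<\infty$ thus has the same curves as a vector $I\mathbf Y$, where $I$ is a Bernoulli claim indicator and $\mathbf Y$ is an independent countermonotone pair of severities. The marginals of $I\mathbf Y$ generally differ from those of $\mathbf X$. At level $0.99$, random lists of at most one hundred scenarios produce every integrable pair that occurs.

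Two lemmas are needed for the proof.

**Lemma 3.4.** *If $T(\mu_n)\to(f,g)$ in $\mathcal B$ and $\liminf|\mu_n|<\infty$, there is a measure $\mu$ with $T(\mu)=(f,g)$ and $|\mu|\le\liminf|\mu_n|$.*

*Proof.* Pass to a subsequence which realizes the lower limit and converges weakly on $[0,\infty]^2$ to some $\bar\mu$. Then $\phi_{\mu_n}$ converges almost everywhere to

$$\phi(x,y)=\min\big\{1,\bar\mu\big((x,\infty]\times(y,\infty]\big)\big\}.$$

The integral of $\phi_{\mu_n}$ over $\mathbb R_+^2\setminus[0,t]^2$ is at most $\int_t^\infty(f_{\mu_n}+g_{\mu_n})$, which tends to zero uniformly in $n$ as $t\to\infty$. Hence $\phi_{\mu_n}\to\phi$ in $L^1(\mathbb R_+^2)$, and $\phi$ has marginals $f,g$. Since $\phi$ is integrable, $\bar\mu$ charges neither $\{\infty\}\times(0,\infty]$ nor $(0,\infty]\times\{\infty\}$. Its restriction to $\mathbb R_+^2$ is the required measure. □

The second lemma is the usual monotonicity argument for quadratically regularized transport (compare [13]), here with an upper bound on the density.

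**Lemma 3.5.** *Let $\mu,\mu'$ be countermonotone, with masses at most $C$ and with $T(\mu),T(\mu')\in\mathcal B$. Then*

$$\iint(\phi_\mu-\phi_{\mu'})^2\le C\,\|T(\mu)-T(\mu')\|.$$

*Moreover, $\phi_\mu$ minimizes $\iint\psi^2$ among the functions $0\le\psi\le1$ with marginals $T(\mu)$.*

*Proof.* Let $h(x,y)=S_\mu(x,-1)+\big(S_\mu(-1,y)-|\mu|\big)$. One of the sets $[0,x]\times[0,y]$ and $(x,\infty)\times(y,\infty)$ is $\mu$-null, so $S_\mu=h^+$. Thus $\phi_\mu$ is the pointwise projection of $h$ onto $[0,1]$. With $h'$ defined from $\mu'$, this gives

$$(\phi_\mu-\phi_{\mu'})^2\le(\phi_\mu-\phi_{\mu'})(h-h').$$

The difference $h-h'$ is a function of $x$ plus a function of $y$, each bounded by $C$. Integration proves the first assertion.

The projection property also gives $(\psi-\phi_\mu)\phi_\mu\ge(\psi-\phi_\mu)h$. The right side has integral zero, which proves the second assertion. □

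*Proof of Theorem 3.3.* By Lemma 3.4, $M$ is lower semicontinuous, and its defining infimum is attained when finite. With (2.2), this proves (i).

Proposition 2.5 shows that the right side of (3.5) is at most $M(f,g)$. Conversely, let $\mathbb ET(\Sigma)=(f,g)$ and $\mathbb E|\Sigma|<\infty$. By non-negativity, $\mathbb E\|T(\Sigma)\|=\|(f,g)\|<\infty$. For independent copies of $\Sigma$, the free case of Lemma 3.2 gives

$$M\Big(\frac1n\sum_{i=1}^nT(\Sigma_i)\Big)\le\frac1n\sum_{i=1}^n|\Sigma_i|.$$

The strong law in the separable space $\mathcal B$ and lower semicontinuity yield $M(f,g)\le\mathbb E|\Sigma|$. This proves (3.5), and convexity follows by mixing.

For (iii), let $\mu$ attain $M(f,g)$. It does not charge the axes, since mass there does not affect $T$. Let $\Sigma$ be given by Proposition 2.5. By (3.5), $\mathbb E|\Sigma|\ge|\mu|$, and so $\mathbb E\Sigma=\mu$.

Take an independent copy $\Sigma'$ and put $Z=\frac12(T(\Sigma)+T(\Sigma'))$. Jensen's inequality and (3.5) give

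$$M(f,g)\le\mathbb EM(Z)\le\tfrac12\mathbb E\big(|\Sigma|+|\Sigma'|\big)=M(f,g).$$

Hence $M(Z)=\frac12(|\Sigma|+|\Sigma'|)$ wp1. By (3.5), the equal mixture of these two staircases is then optimal on any grid containing them. Lemma 3.2 shows that $\Sigma+\Sigma'$ is countermonotone wp1. Therefore

$$(\mu\otimes\mu)\{\boldsymbol z<\boldsymbol z'\}=\mathbb E\,(\Sigma\otimes\Sigma')\{\boldsymbol z<\boldsymbol z'\}=0,$$

and $\mu$ is countermonotone.

By Lemma 3.5 and right-continuity, all minimizers share one function $\phi$ on $\mathbb R_+^2$. By Proposition 2.3(iii), there is a finite signed measure $\rho$ on $(0,\infty)^2$, determined by $\phi$, with $S_\rho=\phi$ on $\mathbb R_+^2$ and $\rho\le\mu$. Then $\rho\le\rho^+\le\mu$, so $\phi\le S_{\rho^+}\le S_\mu$. This gives $T(\rho^+)=T(\mu)$, and minimality forces

$$\mu=\rho^+.\tag{3.6}$$

The minimizer is therefore unique.

The last assertion follows by systematic sampling [14]. Write $M=M(f,g)$. The countermonotone measure $\mu^*$ is the image of Lebesgue measure on $(0,M)$ under a map $(\xi,\eta)$, with $\xi$ non-decreasing and $\eta$ non-increasing. For $U$ uniform on $(0,1)$, consider the weak staircase

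$$\big(\xi(t),\eta(t)\big),\qquad t\in(U+\mathbb Z)\cap(0,M).\tag{3.7}$$

It has $\lfloor M\rfloor$ or $\lceil M\rceil$ points, and $M$ points on average. The preimage of the orthant at $(x,y)$ is an interval of length $S_{\mu^*}(x,y)$, which $U+\mathbb Z$ meets with probability $\phi_{\mu^*}(x,y)$. So (3.7) has mean curves $(f,g)$. □

**Corollary 3.6.** *Let $\mathbf X$ have continuous marginals and $\mathbb E[X_1X_2]<\infty$. The following are equivalent.*

(i) *$\mathbf X$ is countermonotone.*

(ii) *No other law on $\mathbb R_+^2$ has the curves $T_\alpha(\mathbf X)$ at level $\alpha$.*

(iii) *No law on $\mathbb R_+^2$ has these curves at a level below $\alpha$.*

*Proof.* Let $\mu=N\mathbb P_{\mathbf X}$ and $M=M(T(\mu))$. If (i) fails, then $\mu\ne\mu^*$, so $M<N$ and (iii) fails. The law (2.2) built from $\mu^*$ has an atom at the origin, so (ii) fails too.

Assume (i). Lemma 3.5 gives $\phi_\mu=\phi_{\mu^*}$ on $\mathbb R_+^2$. By (3.6), $\mu^*=(\mu-\nu_\mu)^+$ on $(0,\infty)^2$. The function $h$ of Lemma 3.5 is continuous, and $\mu$ is carried by $\{h=0\}$, because $F_{X_1}(X_1)+F_{X_2}(X_2)=1$ wp1. The measure $\nu_\mu$ has sf $(h-1)^+$, so it is carried by $\{h\ge1\}$. Hence $\mu^*=\mu$ and $M=N$. Theorem 3.3 now gives (ii) and (iii). □

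**Remark 3.7.** The representative can be estimated. Let $\mathbb P_n$ and $\bar F_n$ be the empirical law and sf of an independent sample from $\mathbf X$, with $\mathbb E[X_1X_2]<\infty$. Then $T(N\mathbb P_n)$ is the estimator of [3] in its integral form. If $\mu_n^*$ is its representative, Lemma 3.5 and the strong law in $L^1$ give

$$\iint(\phi_{\mu_n^*}-\phi_{\mu^*})^2\le2N^2\iint|\bar F_n-\bar F|\xrightarrow[n\to\infty]{wp1}0.$$

Averaging over the cells of the data grid preserves the marginals and does not increase $\iint\psi^2$. So $\phi_{\mu_n^*}$ solves a convex quadratic program in at most $n^2$ variables. By (3.6), the atoms of $\mu_n^*$ are the positive mixed differences of the solution.

**Remark 3.8.** Suppose that $\mu^*$ has atomless marginals, and extend $\xi$ and $\eta$ by zero outside $(0,M)$. Then

$$f(\xi(t))=\int_t^{t+1}\eta,\qquad g(\eta(t))=\int_{t-1}^t\xi,\qquad0<t<M.$$

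After a reflection and a shift, these have the form of the fixed point equations of a spatially coupled system with a uniform window. For bounded update functions, it is shown in [10] that area conditions of the type in Proposition 2.3(ii) are necessary for an interpolating fixed point on the real line, and that a strict version is sufficient. Uniqueness up to translation is studied in [6]. Those conditions do not involve the length $M$ of the transition. Here that length decides the admissible levels, and Theorem 3.3 identifies it as a minimum over all dependence structures.

### 3.3. A complete system of inequalities

For bounded measurable $a,b$ and an integer $k\ge0$, let

$$Q_k(a,b)=\sup_{|\sigma|\le k}\Big(\int af_\sigma+\int bg_\sigma\Big)\in[0,\infty].$$

For $0<\theta<1$, put $Q_{k+\theta}=(1-\theta)Q_k+\theta Q_{k+1}$.

**Theorem 3.9.** *Let $f,g$ be non-negative, non-increasing, right-continuous and integrable. They are the upper orthant TVaR curves of some vector at level $\alpha$ if and only if*

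$$\int af+\int bg\le Q_{1/(1-\alpha)}(a,b)\tag{3.8}$$

*for all bounded non-increasing $a,b:\mathbb R_+\to\mathbb R$.*

*Proof.* If $M=M(f,g)\le N$, the random staircase (3.7) bounds the left side by $Q_M(a,b)\le Q_N(a,b)$.

Suppose that $M(f,g)>N$, and write $N=k+\theta$ with $k$ an integer and $0\le\theta<1$. By Theorem 3.3, the set $\{M\le N\}$ is closed and convex. It contains $(1-\theta)T(\sigma)+\theta T(\sigma')$ whenever $|\sigma|\le k$ and $|\sigma'|\le k+1$. The Hahn–Banach theorem therefore gives bounded $a,b$ which violate (3.8). It remains to make them monotone.

Let $A(x)=\int_0^xa$, and let $\hat A_t$ be its least concave majorant on $[0,t]$. As $t\to\infty$, these increase to a concave function $\hat A\ge A$ with $|\hat A(x)|\le\|a\|_\infty x$. Its right derivative $\hat a$ is bounded and non-increasing. Since $f$ is a positive mixture of indicators of intervals $[0,x)$, we have $\int\hat af\ge\int af$.

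We show that $Q_j(\hat a,b)\le Q_j(a,b)$ for every integer $j$. Let $U$ be uniform on $(0,1)$, and define a random map $\chi$ on $[0,t]$ as follows. It fixes the points where $A=\hat A_t$. On a complementary interval $(x^-,x^+)$, it sends $x$ to $x^+$ if $x>x^-+U(x^+-x^-)$, and to $x^-$ otherwise. Then $\chi$ is non-decreasing, $\mathbb E\chi(x)=x$, and $\mathbb EA(\chi(x))=\hat A_t(x)$.

For every weak staircase,

$$\int af_\sigma+\int bg_\sigma=\sum_i\Big(A(x_i)(y_i-y_{i+1})+x_i\int_{y_{i+1}}^{y_i}b\Big).$$

Given $\sigma$ with $|\sigma|\le j$, apply this identity to the weak staircase $(\chi(x_i),y_i)_i$, take expectations, and let $t\to\infty$. We obtain $\int\hat af_\sigma+\int bg_\sigma\le Q_j(a,b)$.

Thus $(\hat a,b)$ still violates (3.8). The same argument applied to $b$ completes the proof. □

**Corollary 3.10.** *Let $f,g$ be as in Theorem 3.9.*

(i) *The pair $(f,g)$ is a limit in $\mathcal B$ of upper orthant TVaR pairs, with the level allowed to vary, if and only if $\int f=\int g$ and the inequalities (2.1) hold for $f,g$.*

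(ii) *Suppose that the two curves bound the same region, that is, $\{y<f(x)\}=\{x<g(y)\}$ up to a null set. Then they occur at level $\alpha$ if and only if $(f,g)=T(\sigma)$ for a staircase with at most $1/(1-\alpha)$ steps.*

*Proof.* (i) Necessity follows from Proposition 2.3. Conversely, suppose that the conditions hold and that $(f,g)$ is outside the closure of the convex set $\{M<\infty\}$. The preceding proof gives bounded non-increasing $a,b$ with

$$\int af+\int bg>\sup_kQ_k(a,b)=\iint\big(a(x)+b(y)\big)^+.$$

The equality holds because $\{a(x)+b(y)>0\}$ is a lower set, which staircases exhaust up to a null set. On the other hand, let $|a|,|b|\le C$, and write $\ell$ for Lebesgue measure. The two conditions give, with $0\cdot\infty=0$,

$$\begin{aligned}\int af+\int bg&=\int_{-C}^C\Big(\int_{\{a>t\}}f-\int_{\{b<-t\}}g\Big)\mathrm dt\\&\le\int_{-C}^C\ell\{a>t\}\,\ell\{b\ge-t\}\,\mathrm dt=\iint\big(a(x)+b(y)\big)^+.\end{aligned}$$

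This is a contradiction.

(ii) Sufficiency follows from (2.2). For necessity, let $(f,g)=T(\mu)$ with $|\mu|\le N$, and let $\Lambda$ be the common region. For $x>0$ and $y=f(x)$, equality holds in (2.1). This forces $\phi_\mu=1$ almost everywhere on $[0,x]\times[0,f(x)]$. Hence $\phi_\mu\ge\mathbb 1_\Lambda$ almost everywhere, and equality follows because the integrals agree.

The staircase of Proposition 2.5 then satisfies, wp1, $\phi_\Sigma=\mathbb 1_\Lambda$ almost everywhere. With positive probability, it has at most $N$ steps. □

## 4. Examples

We first make one of the level-dependent constraints explicit. We then work out a discrete example, and finally examine higher dimensions and the lower orthant.

### 4.1. A sharp moment inequality

**Proposition 4.1.** *Let $(f,g)=T_\alpha(\mathbf X)$, and suppose that $m_0=\int f$, $m_1=\int xf(x)\,\mathrm dx$ and $m_2=\int yg(y)\,\mathrm dy$ are finite. Then*

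$$m_0^3\le\frac{18(2-\alpha)}{(3-\alpha)^2}\,m_1m_2.\tag{4.1}$$

*If $N$ is an integer, equality holds when $\mathbf X$ is uniform on the points $(j,N+1-j)$, $1\le j\le N$.*

*Proof.* We maximize $\iint(1-x-y)\phi_\sigma$ over staircases with at most $k$ steps. Clipping coordinates at one does not lower the integral, so a maximizer exists. Take one with the fewest steps, say $K$. Its coordinates are positive, and stationarity gives

$$2x_j+y_j+y_{j+1}=2,\qquad2y_j+x_{j-1}+x_j=2,\qquad1\le j\le K.$$

Thus $0,1-y_1,x_1,\dots,1-y_K,x_K,1$ is an arithmetic progression with difference $\delta=1/(2K+1)$. The region under $\sigma$ differs from $\{x+y<1\}$ by $2K+1$ right triangles with legs $\delta$, and each lowers the integral by $\delta^3/6$. The maximum is therefore $\gamma(k)/6$, where $\gamma(k)=1-(2k+1)^{-2}$.

The function $\gamma$ is increasing and concave. Rescaling the axes and applying Proposition 2.5, we get

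$$m_0\le\frac{m_1}{\lambda_1}+\frac{m_2}{\lambda_2}+\frac{\gamma(N)}6\lambda_1\lambda_2,\qquad\lambda_1,\lambda_2>0.$$

Minimizing the right side gives $m_0^3\le\frac92\gamma(N)m_1m_2$, which is (4.1). For the stated law, $m_0=N(N+1)/2$ and $m_1=m_2=N(N+1)(2N+1)/12$, so equality holds. □

The constant in (4.1) is below $9/2$ at every level. The pair $f(x)=g(x)=(1-x)^+$ satisfies the classical conditions of Corollary 3.10(i) and has $m_0^3=\frac92m_1m_2$. So those conditions do not imply (4.1).

### 4.2. Averaging two portfolios with the same marginals

Let $\alpha=0.7$. Let $\mathbf X$ and $\mathbf X'$ each have ten equally likely outcomes, listed in Table 1. All four marginals give probabilities $0.3,0.1,0.2,0.4$ to the values $0,1,2,3$. Their VaR is $3$ and the curves vanish from $3$ on, so the choice of domain in Remark 2.2 plays no role.

**Table 1.** Two vectors with the same marginals.

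| | Outcomes, with multiplicities | $f=g$ on $[0,1),[1,2),[2,3)$ |
|---|---|---|
| $\mathbf X$ | $(1,3),(3,1),(0,3),(3,0)$ once; $(2,3),(3,2),(0,0)$ twice | $3,\ 8/3,\ 5/3$ |
| $\mathbf X'$ | $(1,3),(3,1),(2,3),(3,2),(0,2),(2,0)$ once; $(0,3),(3,0)$ twice | $8/3,\ 2,\ 1$ |

The averaged curves take the values $17/6,\,7/3,\,4/3$. They are produced by the countermonotone measure

$$\mu^*=\tfrac1{24}\big(9\delta_{(1,3)}+10\delta_{(2,3)}+\delta_{(3,3)}+10\delta_{(3,2)}+9\delta_{(3,1)}\big).$$

The measure $\nu_{\mu^*}$ is carried by $(1,1)$, $(1,2)$ and $(2,1)$. By Lemma 3.5 and (3.6), $\mu^*$ is indeed the representative. Thus $M=13/8$, and the averaged curves occur exactly at the levels in $[5/13,1)$. At level $0.7$, adding mass $1/2$ at each of $(3,0)$ and $(0,3)$ restores the marginal tails, in agreement with Theorem 3.1.

However, no vector with the original marginals has the averaged curves at level $0.7$. Suppose one did, and write $\phi_{ij}$ for the value of its function $\phi$ on $[i-1,i)\times[j-1,j)$.

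Since $\phi_{11}+\phi_{12}+\phi_{13}=17/6$, we have $\phi_{13}\ge5/6$. Since $N\mathbb P(X_1=1)=1/3$, we have $\phi_{23}\ge1/2$. The equation $\phi_{13}+\phi_{23}+\phi_{33}=4/3$ then forces $\phi_{13}=5/6$, $\phi_{23}=1/2$ and $\phi_{33}=0$. Hence $\phi_{12}=1$. By symmetry, $\phi_{32}=1/2$ and $\phi_{21}=1$, so $\phi_{22}=5/6$.

The four values around $(2,2)$ are below one. Therefore the probability of $(2,2)$, multiplied by $N$, equals

$$\phi_{22}-\phi_{23}-\phi_{32}+\phi_{33}=-\tfrac16,$$

which is impossible. The marginal tails in Theorem 3.1 thus cannot be replaced by the whole marginals.

### 4.3. Dimension three and the lower orthant

In dimension three, the upper orthant TVaR consists of the integrals of $\phi=\min(N\bar F,1)$ along the three axes. For $\alpha\ge1/2$, the attainable triples do not form a convex set.

To see this, let $\mathbf X$ equal each of $(1,2,1)$ and $(2,1,1)$ with probability $1-\alpha$, and $\mathbf 0$ otherwise. Suppose that some vector had the average of the triples of $\mathbf X$ and of $\mathbf 0$. The integral of its $\phi$ along the first axis would be constant in $x_3\in[0,1)$ and zero for $x_3\ge1$. By monotonicity and right-continuity, the same would hold for $\phi$ itself. The integral along the third axis would then give $\phi(\cdot,\cdot,0)=\frac12\phi_\sigma$, with $\sigma=\{(1,2),(2,1)\}$. We excluded this at the start of Section 3.

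For the bivariate lower orthant TVaR, the level imposes no constraint. Let $F$ be the joint cdf and $G=(F-\alpha)^+/(1-\alpha)$. This is a cdf, by the argument of Proposition 2.3(iii). For $F_{X_1}(x)>\alpha$, formula (2.4) of [3] becomes

$$\underline{\mathrm{TVaR}}_{\alpha,x}(\mathbf X)=\int_0^\infty\Big(1-\frac{G(x,y)}{G(x,\infty)}\Big)\mathrm dy.$$

For any $\beta\in(0,1)$, the cdf equal to $\beta+(1-\beta)G$ on $\mathbb R_+^2$ yields the same $G$ at level $\beta$. So a pair of lower orthant curves that occurs at one level occurs at all levels, in contrast with Corollary 3.6.

## 5. Conclusion

For two non-negative risks with finite product moment, compatibility of the full upper orthant TVaR curves is decided by one convex functional $M$. A pair occurs at level $\alpha$ exactly when $M\le1/(1-\alpha)$. The number $M$ is both the least mean number of scenarios that reproduces the curves and the mass of a canonical countermonotone measure. For empirical curves, it is found by a quadratic program.

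Two problems remain open here. One is to describe the attainable curves when the whole marginals are given. The other is to describe the attainable surfaces in dimension three or more. Section 4 shows that neither set is convex in general, so linear inequalities cannot describe them.
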